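# The Decidability of Robustness under Promising 2.0 and 2.1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability for finite-state programs is undecidable under the promising semantics PS 2.0. For other weak memory models, the usual way around such a result is to check *robustness*, that is, that every execution is sequentially consistent (SC), and then to verify the program under SC. We study robustness under PS 2.0 and its revision PS 2.1, in the formulation of Abdulla et al., which has relaxed and release-acquire accesses, atomic updates and SC fences.

We show that robustness is undecidable for two processes that use only relaxed reads and writes. With updates and release-acquire accesses, it is undecidable even if only one promise may be outstanding. In contrast, for every finite bound K ≥ 1 on outstanding promises, it is coNEXPTIME-complete for update-free programs. Under PS 2.1 this extends to programs in which no process has both updates and acquire accesses. Reachability is undecidable for both classes.

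The upper bound rests on a locality theorem, which holds for all programs under PS 2.1 and for update-free programs under PS 2.0: if robustness fails, it fails in a run where a single process promises and changes its planned continuation once. In the same setting we give a sufficient condition for robustness that needs no bound on promises and can be checked in polynomial space.

## 1 Introduction

A memory model for a language such as C++ must allow the reorderings performed by compilers and processors, and must still let programmers reason about their code. The promising semantics of Kang et al. [9] meets the first demand by letting a process *promise* a write before reaching it. To exclude values out of thin air, the process must *certify* its promises by showing that it could fulfil them running alone. PS 2.0 [11] redesigned certification to support global optimizations, and PS 2.1 [5] tightened it to support local data-race-freedom guarantees.

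Abdulla, Atig, Godbole, Krishna and Vafeiadis [1] asked whether programs can be verified automatically under this model. They proved that reachability for finite-state programs is undecidable with relaxed accesses alone. Bounding the number of outstanding promises makes that fragment decidable, though not primitive recursive. With release-acquire accesses no such bound helps: reachability is undecidable without promises [2], and even without atomic updates [6].

The standard response to such results is robustness. A program is robust if all its executions are SC, and a robust program can be verified with SC tools. Robustness is in PSPACE for TSO [4], POWER [8], release-acquire [10] and C11-style models [13], although reachability is undecidable for all of these except TSO.

These results come from showing that a smallest violation differs very little from an SC execution. With promises, one cannot simply stop an execution at its first weak step. A process that has taken such a step must still fulfil its promises, and if it cannot, the step never happens.

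We obtain the following classification, where K bounds the number of outstanding promises. A program is *separated* if no process contains both an update and an acquire access. The first column is the promise-free case, which is essentially known [7, 13].

| Programs | Model | K = 0 | 1 ≤ K < ∞ | K = ∞ |
|---|---|---|---|---|
| update-free | PS 2.0, PS 2.1 | in PSPACE | coNEXPTIME-complete | undecidable |
| separated | PS 2.1 | in PSPACE | coNEXPTIME-complete | undecidable |
| separated | PS 2.0 | in PSPACE | undecidable | undecidable |
| arbitrary | PS 2.0, PS 2.1 | in PSPACE | undecidable | undecidable |

Our main tool applies to PS 2.1, and to PS 2.0 for update-free programs. We join the executed events and the certifications of all processes into one execution graph. Each context of a run then becomes a *switch*, in which one process replaces a suffix of its events and keeps the writes that it has promised. We prove that a program is non-robust exactly when one switch leads from an SC graph to a non-SC graph (Theorem 4.2).

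This also bears on a heuristic of [1], whose tool scales by letting only one process promise. For update-free programs, one promising process suffices to discover whether promises add any execution at all. We do not claim that it suffices to reach a given assertion.

Finally, in the same setting, we identify a pattern called *feedback* whose absence from the promise-free executions implies that promises add nothing. This gives a sound polynomial-space test for robustness with unboundedly many promises (Theorem 5.1).

**Related Work.** The closest result is due to Conrado, Spengler, Atig and Pavlogiannis [7]. They prove that robustness is in PSPACE for every prefix-closed model definable in Kleene algebra with tests. They also prove it undecidable, with two threads and four locations, for the axiomatic Relaxed model. Neither theorem covers the promising semantics, which is not prefix-closed and admits a cyclic execution only if it can be certified. To our knowledge, robustness has not been studied for this semantics.

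Locality theorems for robustness go back to TSO [4]. Justifying writes by re-execution is the basis of the Java model [12] and of XMM [15], and certifications are represented by graphs in [17]. What switches add is a correspondence with promising runs in both directions. Feedback is modelled on the load-buffering races of Moiseenko et al. [14], whose guarantee is for a different model, Weakestmo2. We credit individual constructions where we use them.

## 2 Preliminaries

### 2.1 Programs

We use the language of [1], with nondeterministic choice written `*` and `choose`. A program has finitely many processes, a finite set Loc of locations, and a finite set Val of values containing the initial value 0.

Each process is a transition system whose local states consist of an instruction label and a register valuation. Local computation is absorbed into the neighbouring transitions. A transition is then a read, a write, an update (a successful CAS or a fetch-and-add) or an SC fence. A failed CAS is a read. The statement `assume(x=v)` reads x and stops the process if the value is not v.

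Reads, writes and the two halves of an update have mode `rlx` (the default) or `ra`. An `ra` read is an *acquire*, and an `ra` write is a *release*. Fences count neither as updates nor as acquires in the terms "update-free" and "separated". Complexity is measured in the size of the program text.

### 2.2 The Promising Semantics

We follow the formulation of [1], which has no release sequences and no release or acquire fences.

**Memory.** Timestamps are non-negative rationals. A *view* maps locations to timestamps, and ⊥ is the zero view. The memory contains *messages* (x, v, (f,t], U), with timestamp t and view U, and *reservations* (x, (f,t]). Initially it holds (x, 0, (0,0], ⊥) for each x.

The intervals on a location are disjoint. A message may not be added so that it ends where an existing message starts. A reservation must start where a message ends.

**Steps.** Each process has a view V and a set P of its own promises and reservations. There is also a global view F.

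- A *read* of x picks a message with timestamp t ≥ V(x) and sets V(x) to t. An acquire also joins the view of the message to V.
- A *write* to x produces a message with timestamp t > V(x) and sets V(x) to t. The message has view ⊥ if the write is relaxed, and the new V if it is a release. It is added to the memory, or it fulfils a promise in P with the same value and interval, or it is split off the front of a promise in P. A promise that is split keeps its value and timestamp. A release requires that P contains nothing on x.
- An *update* is a read followed by a write whose interval starts at the timestamp read.
- A *promise* adds a message to the memory and to P. Its view consists of timestamps of messages, and is lowered to ⊥ on fulfilment. A reservation is likewise added to both sets, and can be cancelled.
- A *fence* requires P = ∅, as in [11], and sets V and F to their join.

We call t ≥ V(x) and t > V(x) the *view conditions*.

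**Certification.** Let Tₓ be the largest interval endpoint on x. The *capped memory* fills all gaps below Tₓ with reservations owned by nobody. The two models differ only in the interval (Tₓ, Tₓ+1].

- PS 2.1 fills it with another such reservation.
- PS 2.0 fills it with a *cap message*, unless the last element on x is a reservation of the certifying process. The cap message has the value of the last message on x, and its view points to the last message of every location.

A *certification* is a sequence of steps of one process from the capped memory that ends with P = ∅. Its effects are discarded.

**Runs.** A run is a sequence of *contexts*. In each context one process takes steps, and afterwards it must have a certification. A run is *complete* if no promise remains at its end. It is *K-bounded* if its memory never contains more than K promises, where reservations are not counted. It is *promise-free* if it is 0-bounded.

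As in [11], only the process that has just moved is checked. The definition in [1] checks all processes after each context. Every result below except Theorem 3.1(c) holds under both conventions, because the certifications we construct remain valid while other processes move.

### 2.3 Execution Graphs and Robustness

A *graph* of a program has an initial write for each location and, for each process, a sequence of events following a path from its initial state. The order of these sequences is po. A fence is represented as an `ra` update of a special location φ. Updates count as both reads and writes, and other reads are *plain*.

The relation mo totally orders the writes of each location, with the initial write first. Each read has a *source*, a write of the same location and value, and rf relates the source to the read. The source of an update must be its immediate mo-predecessor.

Let acc(e) be e if e is a write, and the source of e otherwise. For distinct events on one location, write e ≺ e′ if acc(e) is mo-before acc(e′) or e = acc(e′). Thus ≺ contains rf, and it orders all events of a location except plain reads with a common source. Let hb be the transitive closure of po and of the rf edges from releases to acquires. A graph is

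- *coherent* if hb is irreflexive and no events satisfy both e hb e′ and e′ ≺ e;
- *causal* if po ∪ rf is acyclic;
- *SC* if po ∪ ≺ is acyclic.

Equivalently, a graph is SC if its events can be interleaved so that writes occur in mo order and each read sees the latest write. SC graphs are coherent and causal. In a coherent graph, ≺ implies po between events of one process.

An *execution* is the graph of a complete run. Its events are the executed transitions, mo is timestamp order (execution order on φ), and the source of a read is the write with the timestamp read. A program is **K-robust** if all its K-bounded executions are SC, and **robust** if it is ∞-robust.

The following link between views and graphs is standard [9].

**Lemma 2.1.** *Suppose that events of a graph are executed, each after its hb-predecessors, with timestamps increasing along mo and fences in mo order.*

*(a) If all view conditions hold, no executed events satisfy both e hb e′ and e′ ≺ e.*

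*(b) If the graph is coherent and all promises have view ⊥, all view conditions hold.*

*Proof.* By induction, after an event e the view of its process at x is at least the largest timestamp of acc(d), over the events d on x with d = e or d hb e. In case (b), equality holds.

For (a), let d hb e on one location. The case of φ is immediate. If d equals or happens before the po-predecessor of e, the view condition excludes e ≺ d. Otherwise d equals or happens before the source s of e. Then s ⊀ d by induction, and s ≺ e gives e ⊀ d.

For (b), let d hb e on one location. By coherence, acc(d) is mo-before e if e is a write, and is not mo-after the source of e if e is a read. These are the view conditions. ∎

The *standard interval* of the i-th non-initial write of a location is (i−1, i] for an update and (i−¼, i] otherwise.

**Corollary 2.2.** *Every execution is coherent. The promise-free executions are exactly the causal coherent graphs.*

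*Proof.* Releases never fulfil promises, so the order of a run extends hb, and Lemma 2.1(a) applies. Without promises, this order also extends rf. Conversely, execute a causal coherent graph in an order extending po ∪ rf, with standard intervals, and apply Lemma 2.1(b). ∎

## 3 Undecidability of Robustness

**Theorem 3.1.**

*(a) Under PS 2.0 and PS 2.1, robustness is undecidable for programs with two processes, four locations, and only relaxed reads and writes.*

*(b) Under PS 2.0 and PS 2.1, K-robustness is undecidable for every K ≥ 1, for programs with three processes.*

*(c) Under PS 2.0, K-robustness is undecidable for every K ≥ 1, for separated programs.*

Each reduction must ensure that a negative instance has no weak execution at all. We use the following observation.

**Lemma 3.2.** *In a coherent graph, every cycle of po ∪ ≺ has inter-process edges on at least two locations.*

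*Proof.* Edges inside a process follow po, so the cycle has inter-process edges. Suppose they are all on x. Each of them moves strictly forward in the order of the events on x. Each stretch between two of them joins po-ordered events on x, and by coherence does not move backward. So the cycle cannot close. ∎

Parts (a) and (b) reduce from Post's Correspondence Problem [18]. Given non-empty words u₁,…,uₙ and v₁,…,vₙ, it asks for a non-empty index sequence I with u_I = v_I. Letters differ from 0, # and §.

### 3.1 Unboundedly Many Promises

Let `put(x,a)` stand for `x:=a; x:=#`, and `get(x,a)` for `assume(x=a); assume(x=#)`. If one process puts and another gets, coherence forces the successful gets to read their letters from distinct puts, in order. The word received is therefore a subword of the word sent.

The reductions of [1, 3] exclude losses by opposing two subword inclusions. We exclude them by counting promised tokens.

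```
p1: r := flag
    if r = 0 then while * do put(z,1)
    else while * do
      { choose a; get(x,a); get(y,a); put(z,1); put(z,1) }

p2: do { choose i
         for each letter a of u_i: { get(z,1); put(x,a) }
         for each letter a of v_i: { get(z,1); put(y,a) } } while *
    flag := 1
```

*Proof of Theorem 3.1(a).* Consider a coherent graph in which p₁ does not read flag = 1. Its read of flag, if present, has no predecessor except an initial write, so it lies on no cycle. All other inter-process edges are on z. By Lemma 3.2, the graph is SC.

Now consider a coherent graph in which p₁ reads flag = 1. Then p₂ has finished, with some index sequence I. Let s be the word of letters for which p₁ completed both gets. It is a subword of both u_I and v_I. Process p₂ received |u_I| + |v_I| tokens on z, and p₁ sent at most 2|s|. Hence s = u_I = v_I. So the program is robust if the instance has no solution.

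Conversely, let I be a solution. Process p₁ promises 2|u_I| tokens and certifies them by reading flag = 0. Process p₂ reads them all, sends u_I and v_I, and sets the flag. Then p₁ reads flag = 1, receives both words in full, and fulfils its promises in order. This execution is not causal, hence not SC. ∎

In this program the else-branch occurs in no causal graph. So it is also undecidable whether a program reaches the same instructions as under SC, and whether promises add any execution.

### 3.2 One Promise

The following scheme is used here and in Section 4.3.

```
p1: r := flag; if r = 0 then z := 1 else { Check; z := 1 }
p2: Gen; assume(z=1); flag := 1
```

There may be a third process p₃. We require that Check, Gen and p₃ have no fences and do not access z or flag. We also require that p₂ and p₃ share at most one location, and that neither reads a location written by Check.

**Lemma 3.3.** *For every K ≥ 1, such a program fails to be K-robust iff it has a coherent graph in which p₁ reads flag = 1. In every such graph, Check and Gen run to completion.*

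*Proof.* Suppose p₁ does not read flag = 1. As before, its read lies on no cycle. The only other non-initial neighbour of its write is the single read of z by p₂, so the write lies on no cycle either. Lemma 3.2 excludes cycles within p₂ and p₃, so the graph is SC.

Suppose p₁ reads flag = 1. Then p₂ has finished and has read z = 1, so p₁ has finished too, and the graph is not causal. We turn it into a run with standard intervals. First p₁ promises z := 1, certified by reading flag = 0. The events of p₂ and p₃ read nothing else from p₁, and have no po ∪ rf cycle by Lemma 3.2, so they can be executed next. Finally p₁ executes its events. Lemma 2.1(b) gives the view conditions. ∎

*Proof of Theorem 3.1(b).* We adapt the no-skipping construction of [2]. For j ∈ {2,3}, define the following, where a failed CAS stops the process.

```
send_j(a): x_j :=ra a;  y_j :=ra 1
recv_j(a): CAS[ra,rlx](x_j,a,0); assume(y_j=0)
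           CAS[ra,rlx](y_j,1,0); assume(x_j=0)

Check: while * do { choose a; recv_2(a); recv_3(a) }
       recv_2(§); recv_3(§)
Gen:   do { choose i; send_2(u_i); c := i; assume(c=#) } while *
       send_2(§); c := §
p3:    r := c
       while r in [1,n] do { send_3(v_r); c := #; r := c }
       assume(r=§); send_3(§)
```

Words are sent letter by letter. In a coherent graph, the events on c alone are SC, so p₂ and p₃ take turns on c and use the same indices.

Fix a channel, and let X₁, Y₁, X₂, Y₂, … be the writes of its sender. We show by induction that the k-th completed receive updates Xₖ and Yₖ. It updates some Xₕ with h ≥ k, because only the sender writes non-zero values and X₁,…,Xₖ₋₁ already have their updates.

If h > k, then Yₖ happens before the following read of 0 from y_j. The source of that read is the initial write or one of the first k−1 updates of y_j, all of which are mo-before Yₖ. This contradicts coherence. In the same way, updating Yₕ with h > k would make Xₖ₊₁ happen before a read of x_j whose source is mo-before Xₖ₊₁.

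Thus no letter is skipped, and if Check finishes then u_I = v_I.

Conversely, given a solution, arrange the events of each channel in the order

X₁, update of x_j, read of y_j, Y₁, update of y_j, read of x_j, X₂, …

and let each read see the latest write in this order. Let the handshake on c alternate. The only hb edges between processes lead from a sender to p₁ through that sender's channel, and they respect the displayed order. The accesses of p₂ to z and flag follow all its releases, so they happen before no event of p₁. The graph is therefore coherent, and Lemma 3.3 applies. ∎

### 3.3 Cap Messages

In PS 2.0, a process can certify a promise by taking a lock from the cap message, and then lose that lock to another process. Behaviour of this kind motivated PS 2.1 [5]. We use it to make a promise wait for an arbitrary computation.

*Proof of Theorem 3.1(c).* By (a), we may assume K < ∞. Conrado and Pavlogiannis [6] proved the following undecidable: given a program Q with only acquire reads and release writes, does a given process reach a given instruction in some causal coherent graph?

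Prefix each process of Q with `assume(go=1)`, replace the target instruction by `done:=1`, and add two processes. All new accesses are relaxed and use new locations, so the program is separated.

```
p1: r := CAS(l,0,1); if r != 0 then assume(done=1)
    z_1 := 1; ...; z_K := 1
p2: assume(z_1=1); ...; assume(z_K=1)
    r := CAS(l,0,1); assume(r=0); go := 1
```

Suppose Q reaches its target. Process p₁ promises its K writes, certified by a CAS on the cap message of l. Then p₂ runs, followed by Q. Finally the CAS of p₁ fails, and p₁ reads done = 1 and fulfils its promises. This execution is K-bounded and not causal.

Conversely, take a complete K-bounded run. Suppose go := 1 is not executed. Then neither is done := 1, so p₁ writes the zᵢ only if its CAS succeeds. Hence the CAS of p₂ cannot succeed, and that of p₁ cannot fail. The graph is SC: put first the reads of go and the CAS of p₁, then the accesses to z₁,…,z_K in turn, and then the CAS of p₂.

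Suppose go := 1 is executed. Then the CAS of p₁ fails, so p₁ reads done = 1 before writing any zᵢ. Consider the first context after which a message go = 1 is in memory. It belongs to p₂, and all messages zᵢ = 1 are already present. Until then, no process of Q can pass its first test, even in a certification. So there is no message done = 1, and the messages zᵢ = 1 are promises.

These K promises remain until p₁ reads done = 1, and meanwhile the bound forbids any other promise. Hence Q reaches its target without promises. ∎

## 4 Decidable Fragments

**Theorem 4.1.** *Let 1 ≤ K < ∞ be fixed or given in binary. Then K-robustness is coNEXPTIME-complete for update-free programs under PS 2.0 and PS 2.1, and for separated programs under PS 2.1. Hardness holds for two processes with only relaxed reads and writes. For K = 0, the problem is in PSPACE for all programs.*

In this section and the next we make the following assumption.

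> (★) The model is PS 2.1, or the model is PS 2.0 and the program is update-free.

For K = 0 this is no restriction, by Corollary 2.2.

### 4.1 Switches

A write in a sequence of events of one process is *promisable* if it is relaxed and no earlier event of the sequence is a fence or a release to the same location.

Let G and G′ be coherent graphs of the program. A **switch** from G to G′ consists of a process p, a suffix S of its events in G, a suffix S′ of its events in G′, and a set W of promisable writes of S. Each write of W is identified with a distinct promisable write of S′ having the same location and value. We require:

- (S1) Removing S from G and S′ from G′ leaves the same set C of events, with the same transitions and po.
- (S2) Every read in C has the same source in both graphs, and this source is in C ∪ W.
- (S3) The two graphs have the same mo on C ∪ W.

The *width* of the switch is |W|. The writes in W are *kept*, the writes in C ∪ W are *solid*, and all other writes are *private*. Since kept writes are relaxed, no hb edge leads from S or S′ into C. In particular, the two graphs have the same hb on C.

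**Theorem 4.2 (Locality).** *Assume (★), and let K ≤ ∞.*

*(a) A program has a non-SC K-bounded execution iff some switch of width at most K leads from an SC graph to a non-SC graph.*

*(b) For update-free programs, the same holds with "causal" in place of "SC".*

*In both cases there is then a witnessing run in which only one process promises. It makes all its promises in one local state, and executes all its subsequent instructions in the last context.*

The theorem does not need Val to be finite. To prove it, take the first switch in Lemma 4.3 that loses the property, and realize it by Lemma 4.4.

**Lemma 4.3.** *Under (★), every K-bounded execution is reached from the graph of initial writes by a sequence of switches of width at most K.*

*Proof.* We may assume that certifications read no cap messages. Indeed, for an update-free program under PS 2.0, such a read can be replaced by a read of the last message on that location. That message has the same value and no larger view, and no message can lie between the two. So all view conditions still hold.

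A certification also never reads a promise that it has yet to fulfil, since the view condition would then prevent fulfilment.

After each context, define the *plan* of a process to be the events of its most recent certification, up to the point where all the promises it held at the start are fulfilled. A process without promises has an empty plan. Plans contain no fences.

**The graphs.** Let Hᵢ consist of the events executed in the first i contexts, followed in each process by its plan.

Call a planned write on x *high* if its timestamp exceeds the value Tₓ of its certification. Call all other writes, executed or planned, *low*. A low planned write lies inside a promise or reservation that its process owned when it last moved, and therefore still owns. Hence the intervals of all low writes on a location are disjoint.

In mo, put the low writes first, ordered by timestamp. Put the high writes after them, grouped by process in a fixed order, and ordered by timestamp within each group. Order fences by execution.

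Every message in memory corresponds to exactly one low write, which is planned if the message is a promise. Every read saw either such a message or an earlier write of its own plan. This defines the sources.

A low update directly follows its source in mo, by disjointness. A high update occurs only in PS 2.1, where its source must lie beyond the cap reservation and so belongs to the same group. It too directly follows its source. Thus Hᵢ is a graph.

**Coherence.** A planned write that is read by another process is a promise, and hence relaxed. So the executed events, followed by any one plan, are closed under hb-predecessors and listed in an order extending hb. On the writes that they access, mo is timestamp order. Lemma 2.1(a), applied to each plan, shows that Hᵢ is coherent.

**The switches.** Let p move in context i+1. Let S be its old plan, and let S′ be the events of this context followed by its new plan. Let W correspond to the promises it holds before the context, so that |W| ≤ K.

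Each of these promises is fulfilled in S and in S′, with the same value and timestamp. It is outstanding until then, so both fulfilling writes are promisable. The other plans and the previously executed events do not change, and they read from S only through these promises. Hence (S1)–(S3) hold.

At the end of a complete run all plans are empty, so the last Hᵢ is the execution. ∎

**Lemma 4.4.** *Consider a switch of width k from G to G′. Suppose that G is SC, or that G is causal and the program is update-free. Then, under both models, G′ is the graph of a complete k-bounded run of the form stated in Theorem 4.2.*

*Proof.* On each location other than φ, number the solid writes 0, 1, 2, … in mo order. Call write i ≥ 1 *attached* if it is an update in G or in G′. Give it the interval (i−1, i] if it is attached, and (i−¼, i] otherwise. By (S2):

> (†) If an attached write i belongs to C, no private write lies between i−1 and i in either graph.

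**The run.** Go through G in a linear order that extends po ∪ rf, and also ≺ if G is SC.

- An event of C is executed in a context of its own.
- An event of S∖W is skipped.
- At a kept write w, process p cancels its reservations, promises w with view ⊥, and reserves the slots specified below. Its certification executes the prefix R of S that ends at w.

At the end, p executes R = S′ in one last context. Each execution of a sequence R begins by cancelling the reservations of p.

**Placing private writes.** For a private write g of R, let j be the last solid write that is mo-before g and already in memory. The private writes of R with the same location and the same j form a *batch*. Divide the *slot* (j, j+½] among them into adjacent intervals, in mo order, which is also their po order.

If write j+1 is attached and in memory, the batch is written by splitting it. Otherwise the batch is added in the slot, which p has reserved if R is a certification.

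**Legality.** Timestamps increase along mo on the messages present. Every source is present when it is read, and every event follows its hb-predecessors. The fences of C form an initial segment of mo on φ by (S2), so fences are executed in mo order. Lemma 2.1(b) now gives the view conditions.

If there are no attached writes, the slots and solid intervals are disjoint, and no message is added so that it ends where an existing one starts. If there are attached writes, then G is SC. All solid mo-predecessors of g are then in memory, so j is the last of them. We check the remaining conditions in this case.

- By (†), no attached write of C overlaps a slot in use. A batch that splits j+1 therefore splits a kept write.
- Such a batch precedes that kept write in po. So the promise is still outstanding, and the batch is relaxed by promisability.
- Every update starts where its mo-predecessor ends. For a kept update, this holds once the preceding batch has been split off.
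- An attached write i enters memory after write i−1, so no added message ends where an existing one starts.

In both cases, promisability ensures that no release or fence of R is blocked by a promise. The kept writes of R are exactly the promises made so far, so R ends with P = ∅. Thus all certifications succeed, and the run is complete with graph G′. ∎

### 4.2 Decidability with Bounded Promises

Write S′ = e₁…eₘ. We first bound m, and then search for the rest of the switch in one pass.

**Lemma 4.5.** *Suppose a switch leads from a causal graph to a non-causal graph. Then there are ℓ ≤ k such that eₖ is kept, e_ℓ reads from a write c ∈ C, and a po ∪ rf path leads from eₖ to c with all its other events in C.*

*Proof.* A po ∪ rf cycle of G′ meets S′, because edges inside C are edges of G. Cut the cycle at its visits to S′. Some piece leads from an eₖ to an e_ℓ with ℓ ≤ k. Edges inside S′ go forward, so this piece passes through C.

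Its first edge is then an rf edge, so eₖ is kept. If its last edge were po, it would come from an event of p in C. That event is po-before eₖ in G as well, giving a cycle in G. So the last edge is rf. ∎

A *conflict edge* is a ≺ edge with a write at one or both ends. Every ≺ edge is a path of at most two conflict edges. A *return path* is a path of po and conflict edges in G′ that leads from eₖ to e_ℓ, with ℓ ≤ k, and has a non-empty interior contained in C. A graph with a return path is not SC.

Let N be the largest number of local states of a process, multiplied by (|Val|+1)^|Loc|.

**Lemma 4.6.** *Assume (★). If a separated program is not K-robust, there is a switch of width at most K from an SC graph, with a return path and m ≤ (2K+1)N. If K = 0, one can take m = 1, and separation is not needed.*

*Proof.* Take the switch of Theorem 4.2(a).

Suppose first that G′ is causal, as it must be when K = 0 by Lemma 4.5. List its events in an order extending po ∪ rf, and take the first prefix that is not SC. Adding the last event of this prefix is a switch from an SC graph with S empty and m = 1. Every cycle passes through that event, which gives a return path.

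Otherwise Lemma 4.5 applies. Delete the events of S′ after its last kept write, so that S′ has no fences. Among the switches from G of width at most K that end in a kept write and have a path as in Lemma 4.5, choose one with m minimal.

**Finding a repetition.** A *block* is a maximal mo-interval of private writes of G′. Mark the following events:

- the event e_ℓ;
- every kept write;
- the first write of every block that is directly followed by a kept write.

There are at most 2K+1 marks. If m > (2K+1)N, there are N consecutive unmarked events.

Let lastᵢ(x) be acc of the last event on x among e₁,…,eᵢ. The *summary* at i consists of the local state after eᵢ and, for each x, the value of lastᵢ(x) if that write exists and is private. There are at most N summaries. So there are i < j with equal summaries such that eᵢ₊₁,…,eⱼ are unmarked. Delete these events. What remains is a path of p, and the kept writes are still promisable.

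**Repairing the graph.** We treat each location x separately. By coherence, the only deleted write on x that a surviving event can read is b = lastⱼ(x). So nothing is needed unless b was deleted. In that case a = lastᵢ(x) is a surviving private write with the same value. Redirect the surviving readers of b to a, and adjust mo as follows.

*Case 1: p has no updates.* Move a to the place of b in mo, as in the small-model argument of [6]. The events on x after a and up to eᵢ are plain reads of a, so the events of S′ on x remain in coherent order. Relative to C, they only move forward. No new hb pair from C to S′ arises, so the graph is coherent.

*Case 2: p has no acquires.* All writes of S′ that are mo-after a, up to and including b, were deleted. In particular, no surviving update had source a.

If a and b were in the same block, a has taken the place of b, and nothing needs to move. Otherwise the first write of the block of b was deleted, so it was unmarked. The write following that block, if any, is therefore in C, and by (S2) it is not an update. Move the part of the block after b to directly after a.

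Every update now directly follows its source, and the events of S′ on x remain in coherent order. Since S′ has no acquires or fences, all its events have the same hb-predecessors in C. None of these is ≺-after a, while every event that moved is ≺-after a. So the graph is coherent.

Both repairs preserve (S1)–(S3) and the path of Lemma 4.5. This contradicts the minimality of m. ∎

**Lemma 4.7.** *Let a process p, a path S′ = e₁…eₘ of p, a set of promisable writes of S′ to be kept, and indices ℓ ≤ k be given. One can decide whether these extend to a switch from an SC graph with a return path from eₖ to e_ℓ, using nondeterministic work space polynomial in the program size and log m.*

*Proof.* A *sweep* of a switch lists the non-initial events of C ∪ S ∪ S′, with each kept write listed once. On G, it is an SC interleaving. On the events of G′ at any one location, it extends ≺. Among plain reads with a common source, it lists those of C first and then those of S′ in po order.

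Every switch from an SC graph has a sweep. The two graphs have the same ≺ on C ∪ W, so we can take an SC interleaving of G and insert the events of S′∖W, one location at a time. The events of S′ on each location then appear in index order, although events on different locations need not.

**Guessing a sweep.** The algorithm stores the local states in G and whether p has entered S. It may enter S when it is in the starting state of S′. From then on the algorithm also records which locations are no longer promisable.

For each location x, including φ, it stores the latest value in G, the latest value in G′, and a bit saying whether these come from the same write. It also stores the index h(x) of the last swept event of S′ on x, initially 0. There are four kinds of move.

1. An event of C. A read requires the bit to be set. A write sets both values and the bit.
2. An event of S∖W, which uses the value in G. A write changes that value and clears the bit.
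3. The next event of S′ on x, if it is not kept, which uses the value in G′. A write changes that value and clears the bit.
4. The next event of S′ on x, if it is kept, together with a promisable write of S with the same location and value. Each of the two, if it is an update, reads the value in its own graph. Both values and the bit are then set.

When p has entered S and all of S′ has been swept, these moves have built an SC graph G and a graph G′ satisfying (S1)–(S3).

**Checking coherence of G′.** Pairs inside C are coherent as in G. Pairs inside S′ are coherent because each location is swept in index order. No hb edge leads from S′ to C, so hb is irreflexive. It remains to exclude c hb eⱼ with c ∈ C and eⱼ ≺ c.

Let the *rank* of an event c ∈ C on x be the value of h(x) when c is swept. It is sufficient, and for a sweep also necessary, that no c happens before an eⱼ with j ≤ rank(c).

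For each process q, maintain the largest rank n(q) of its latest event in C and that event's hb-predecessors. For each location x, maintain the same quantity n(x) for the latest write on x in G′ if it is a release in C, and let n(x) = 0 otherwise. An event of C by q on x raises n(q) to at least h(x), and also to at least n(x) if it is an acquire. A release in C then copies n(q) to n(x).

An hb path enters S′ either from an event of p in C or through an acquire. So the condition holds exactly when n(p) stays 0, and n(x) < i whenever an acquire or fence eᵢ on x is swept.

**Checking the return path.** All edges of a return path go forward in the sweep, except possibly a final po edge from an event of p in C. The algorithm guesses the path as it proceeds. It remembers only the process, location and kind of the current event.

The state consists of polynomially many bits and polynomially many numbers in [0,m]. ∎

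*Proof of the upper bounds in Theorem 4.1.* Guess the data of Lemma 4.7, with m ≤ (2K+1)N and at most K kept writes. This takes exponential time. Then explore the exponentially many states of its algorithm.

By Lemma 4.6, this succeeds for every program that is not K-robust. By Lemma 4.4, success yields a non-SC K-bounded execution. For K = 0 we have m = 1, and the whole procedure uses polynomial space. ∎

If no fence-free path of any process contains more than B relaxed writes, every switch has width at most B. For such programs in the classes of Theorem 4.1, the procedure with K = B decides robustness without a bound on promises.

### 4.3 The Lower Bound

The following tiling problem is NEXPTIME-complete [16]. Given tiles, horizontal and vertical compatibility relations, a first tile, and a number M in binary, is there a compatible tiling of the M × M square? We instantiate the scheme of Section 3.2, keeping binary counters in registers.

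Gen chooses M² tiles row by row, checking the first tile and horizontal compatibility. It puts each tile outside the last row on x, and each tile outside the first row on y. Check repeats the following M(M−1) times: it chooses a vertically compatible pair (a,b) and executes `get(x,a); get(y,b)`.

Each location carries exactly M(M−1) letters, so a completed Check has skipped none. The k-th letters on x and y are vertical neighbours. Hence a coherent graph in which p₁ reads flag = 1 yields a tiling. Conversely, a tiling gives such a graph by matching each get with its put. Lemma 3.3 completes the proof of Theorem 4.1. ∎

## 5 A Polynomial-Space Test without a Bound on Promises

By Theorem 3.1, no algorithm recognizes exactly the robust programs. Switches nevertheless give a sufficient condition that mentions neither timestamps nor certifications.

A causal coherent graph has **feedback** if there are a process p, a suffix S of its events, and writes w ∈ S and c ∉ S such that:

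- (F1) Every write of S that is read outside S is promisable in S.
- (F2) A po ∪ rf path leads from w to c with all its other events outside S, and w ⊀ c.
- (F3) From the local state where S begins, p has a path that reads the value of c from the location of c. In the same or a later transition, this path makes a promisable write of the value of w to the location of w.

Condition (F3) concerns only the code of p. Unlike data-race freedom, absence of feedback allows races on relaxed accesses. For example, there is no feedback if the relation "writes a location read by" is acyclic on distinct processes.

**Theorem 5.1.** *Assume (★).*

*(a) If no promise-free execution has feedback, then every execution, with any number of promises, is also a promise-free execution.*

*(b) It is decidable in polynomial space whether a program is 0-robust and has no SC graph with feedback. Every such program is robust.*

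*Proof.* (a) Suppose some execution is not causal. By Lemma 4.3, there is a switch from a causal graph G to a non-causal graph G′. By Corollary 2.2, G is a promise-free execution. Take w = eₖ and c from Lemma 4.5.

Condition (F1) follows from (S2), and S′ witnesses (F3). The path from w to c is also a path of G. If w ≺ c held in G, it would hold in G′ by (S3). This would give eₖ ≺ e_ℓ with ℓ ≤ k, contrary to coherence. So (F2) holds, and G has feedback.

Under the hypothesis, then, every execution is causal, and Corollary 2.2 applies.

(b) Check 0-robustness by Theorem 4.1. To search for feedback, guess p and an SC interleaving, one event at a time, along with the point where S begins. Besides the SC state, store:

- the local state where S begins, and the locations that are no longer promisable in S;
- for each location, whether its latest write is an unpromisable write of S, in which case reads outside S are forbidden;
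- the location and value of w, and the current event of a guessed path from w, with a bit saying whether it is still the latest write on its location.

In an SC graph with a path from w to c, the condition w ⊀ c means that their locations differ. Condition (F3) is a reachability question in the transition system of p. All of this takes polynomial space.

If the program is 0-robust, all its promise-free executions are SC. If none of them has feedback, part (a) shows that there are no other executions. ∎

## 6 Conclusion

Robustness avoids the undecidability of reachability for POWER and release-acquire, but it does not do so for the promising semantics. Unboundedly many promises make it undecidable with relaxed accesses alone, and one promise makes it undecidable for the full language considered here.

With bounded promises, robustness is coNEXPTIME-complete for update-free programs, and for separated programs under PS 2.1. The second class is undecidable under PS 2.0, so replacing the cap message by a reservation moves the boundary of decidability. Under (★), every non-robust program has a violation that needs only one switch, and absence of feedback lets promises be ignored altogether.

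We have not determined the complexity of K-robustness under PS 2.0 for programs that have updates but no acquire accesses. Our positive results also do not cover release sequences or release and acquire fences.
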